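\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\noindent{\itshape Proof: }}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Universal Compressed Sensing of Clustered Vectors:\\ OWL Atoms, Stable Recovery, and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The atomic formulation of the ordered weighted $\ell_1$ (OWL) norm writes a vector with $k$ distinct nonzero magnitudes as a combination of $k$ atoms. We show that about one designed linear measurement per atom suffices for stable polynomial-time recovery, although neither the magnitudes nor the clusters are known. For $C\eps^{-2}\log^2 n\le m\le n$ and an entropy bound $h$, we construct a random $m\times n$ matrix and a decoder that succeed, with probability at least $1-1/n$, on each fixed vector with at most $k\le(1-\eps)m$ atoms and cluster entropy at most $h$. At every noise level, the error is at most $\kappa$ times the norm of the noise, where $\log\kappa=O(\eps^{-5}(1+h)n/m)$ up to powers of $\log(en/(\eps m))$. For fixed $\eps$, $m\le n/32$, and $\log2\le h\le\log k$, this exponent is optimal up to those logarithms. In particular, i.i.d.\ sources with no singular continuous part, and with a discrete part of bounded entropy, are stably recovered at every rate above their information dimension without knowledge of their law. In contrast, for fixed $k$ and any matrix, OWL norms and all other permutation-invariant convex regularizers need $(1-\frac1{2k+1}-o(1))n$ measurements to recover most vectors in $\{-k,\dots,k\}^n$. Finally, for fixed $k$, ordinary Gaussian designs allow polynomial-time recovery from $k+1$ measurements, with exponentially large noise amplification.
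\end{abstract}

\section{Introduction}

A vector may be simple because many of its entries vanish, or because many of them coincide. The OSCAR regularizer \cite{bondell} and the more general {\it ordered weighted $\ell_1$} (OWL) norm \cite{bogdan}, \cite{zeng} favor both kinds of simplicity. They require no list of groups, no ordering of the variables, and no knowledge of the common values.

Zeng and Figueiredo \cite{zeng} found the atoms of the OWL norm. In their decomposition, the number of atoms of a vector is the number of its distinct nonzero magnitudes. The purpose of an atomic formulation, in the theory of \cite{chandra}, is to recover objects with few atoms from few measurements. This raises the question studied here: {\it how many linear measurements does a polynomial-time method need to recover, stably, a vector made of $k$ OWL atoms?} Such a vector has only $k$ real parameters, but it may have no zero entries, and its clusters can be arranged in exponentially many ways.

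Existing results leave this question open. The OWL error bounds of \cite{nowak} depend on the number of nonzero entries. Convex methods for dense vectors over a known alphabet use a number of measurements proportional to the dimension $n$ \cite{mangasarian}, \cite{keiper}. Convex penalties, including OWL, are also known to be suboptimal for some priors under Gaussian designs \cite{celentano}.

The closest results come from information theory. For i.i.d.\ entries drawn from a mixture of a discrete law and a density, the optimal measurement rate is the weight of the density, which equals the R\'enyi {\it information dimension} \cite{wu}. That weight is also the limit of $k/n$. Following Krzakala {\it et al.} \cite{krzakala}, Donoho, Javanmard, and Montanari \cite{djm} attained the information dimension efficiently, using spatially coupled matrices and message passing. They list several limitations of their result \cite[Section 1.3]{djm}: the decoder needs the law of the source, the guarantees are asymptotic, and the stability constant depends on the law. Jalali and Poor \cite{jalali} attain the same rate without knowing the law, but with a combinatorial search and an asymptotic guarantee. Restricting such a search to short blocks makes it affordable, but loses the repetitions that occur between blocks.

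This paper makes the following contributions.
\begin{itemize}
\item A random measurement matrix and a polynomial-time decoder that stably recover each fixed vector with at most $(1-\eps)m$ atoms from $m\ge C\eps^{-2}\log^2n$ measurements (Theorem~\ref{th:main}, the main result). More specifically:
\begin{itemize}
\item the result is non-asymptotic, and assumes no prior law, no separation between magnitudes, and no knowledge of the noise level;
\item the noise amplification depends only on $\eps$, $n/m$, and a given bound on the entropy of the clusters;
\item for discrete--continuous mixtures whose discrete part has bounded entropy, it attains the information dimension with a decoder and a stability constant that do not depend on the law (Corollary~\ref{cor:iid}).
\end{itemize}
\item A lower bound on noise amplification for all decoders (Lemma~\ref{lem:lower}). In its range of parameters, and for fixed $\eps$, it matches our exponent up to powers of $\log(en/m)$.
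\item The sharp threshold, over all matrices, for recovering vectors over a fixed symmetric alphabet by permutation-invariant convex regularization (Theorem~\ref{th:convex}). It shows that no design enables the OWL norm to do the above.
\item For fixed $k$, polynomial-time recovery from $k+1$ ordinary Gaussian measurements, with exponentially large noise amplification (Theorem~\ref{th:gauss}).
\end{itemize}

Several ingredients have precedents. Geometrically decaying column scales with successive decoding are used in sparse superposition codes \cite{joseph}, where the alphabet is known. Forbes and Shpilka \cite{forbes} recover a low-rank matrix diagonal by diagonal, using the decoded part to reduce each step to sparse recovery with a partly known support. Leaving a known set out of an $\ell_1$ penalty is the method of \cite{vaswani}. The step added here is to let the accurately known coordinates serve as an alphabet for the others, and to show that random scales keep the resulting mistakes sparse at every precision.

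Section~\ref{sec:model} defines the signal class and gives the lower bounds. Section~\ref{sec:tools} constructs the matrix and the two steps of the decoder. Section~\ref{sec:recovery} contains the recovery theorems, and Section~\ref{sec:conclusions} concludes. Longer proofs are in the appendices.

\subsection*{Notation}
Vectors and matrices are in bold. We write $|x|_{[i]}$ for the $i$-th largest magnitude in $\bx$, $|\bx|_\downarrow$ for the vector of sorted magnitudes, and $\bv_S$ for the restriction of $\bv$ to an index set $S$. The spectral norm of $\bH$ is $\|\bH\|$. Logarithms are natural, $n\ge3$, and constants in $O(\cdot)$ are absolute. Running times count bit operations.

\section{OWL Atoms, Clustered Vectors, and the Limits of Recovery}\label{sec:model}

\subsection{The OWL Norm and Its Atoms}
For weights $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$, the OWL norm is $\Omega_{\bf w}(\bx)=\sum_iw_i|x|_{[i]}$. Let $\tau_i=(w_1+\dots+w_i)^{-1}$, and let ${\bf b}^{(i)}$ consist of $i$ entries equal to $\tau_i$ followed by zeros. By \cite[Theorem 1]{zeng}, the signed permutations of these vectors form an atomic set for $\Omega_{\bf w}$. The proof there uses the expansion
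\begin{equation}\label{eq:expansion}
|\bx|_\downarrow=\sum_{i=1}^n\frac{|x|_{[i]}-|x|_{[i+1]}}{\tau_i}\,{\bf b}^{(i)},\qquad |x|_{[n+1]}=0 .
\end{equation}
We call the number $k(\bx)$ of nonzero terms in \eqref{eq:expansion} the {\it number of atoms} of $\bx$. It equals the number of distinct nonzero magnitudes.

\subsection{Clusters and Their Entropy}
A {\it cluster} is a maximal set of indices with the same magnitude, possibly zero. There are at most $k(\bx)+1$ clusters. Let $n_i$ be the size of the cluster containing $i$. The {\it cluster entropy} is
\[
h(\bx)=\frac1n\sum_{i:\,n_i\ge2}\log\frac{n}{n_i}\ \le\ \log\min\{k(\bx)+1,\,n\}.
\]
Unrepeated magnitudes contribute nothing, so $h(\bx)$ can stay bounded when $k(\bx)$ is proportional to $n$. The signal class is
\[
\mathcal X(k,h)=\{\bx\in\R^n:\ k(\bx)\le k,\ h(\bx)\le h\}.
\]
Taking $h=\log(k+1)$ gives all vectors with at most $k$ atoms.

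\subsection{A Barrier for Convex Regularization}
Given $\bH\in\R^{m\times n}$, call $\bx$ {\it convexly recoverable} if it is the unique minimizer of some permutation-invariant convex function $\Omega:\R^n\to\R$ on $\{\bu:\bH\bu=\bH\bx\}$. The function may depend on both $\bH$ and $\bx$, and in particular may be any OWL norm. The following theorem is proved in Appendix A.

\medskip
\begin{theorem}\label{th:convex}
Let $k\ge1$ and $q=2k+1$. For every $\bH\in\R^{m\times n}$, the fraction of vectors in $\{-k,\dots,k\}^n$ that are convexly recoverable is at most
\[
(nq)^{q-2}\;\mathbb P\bigl[\mathrm{Bin}(n,1-1/q)\le m+q-1\bigr].
\]
For fixed $k$ and $\gamma>0$, this is exponentially small in $n$ when $m\le(1-1/q-\gamma)n$.
\end{theorem}
\medskip

The threshold is sharp, and is attained by the $\ell_\infty$ norm, itself an OWL norm. A typical vector in the theorem has $t=(2/q+o(1))n$ entries of maximal magnitude. Its $\ell_\infty$ descent cone is a product of $t$ half-lines and $n-t$ lines, and has statistical dimension $n-t/2$. Thus $(1-1/q+\gamma)n$ Gaussian measurements suffice \cite{amelunxen}.

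\subsection{Limits for Every Decoder}
A decoder $\Delta$ takes a rational vector $\by$ and a rational tolerance $\xi>0$. Let $\|\bH\|\le1$ and $\kappa\ge1$. We say that $(\bH,\Delta)$ is {\it $\kappa$-stable at $\bx$} if
\begin{equation}\label{eq:stable}
\|\Delta(\by,\xi)-\bx\|_2\le\kappa\,\|\by-\bH\bx\|_2+\xi\qquad\text{for all }\by,\ \xi .
\end{equation}
The noise $\by-\bH\bx$ is arbitrary, and its norm is not given to the decoder. In particular, \eqref{eq:stable} gives recovery to any precision from noiseless data.

\medskip
\begin{lemma}\label{lem:lower}
Let $k\le n$ and $\log2\le h\le\log k$. Suppose that a random pair $(\bH,\Delta)$ with $m$ rows is $\kappa$-stable at each fixed $\bx\in\mathcal X(k,h)$ with probability at least $1/2$. Then $m\ge k$. If also $m\le n/32$, then $\log\kappa\ge nh/(8m)$.
\end{lemma}
\medskip

\begin{pf}
Let $\bx$ consist of $k-1$ independent Gaussian variables followed by $n-k+1$ copies of another one. Almost surely $h(\bx)\le1/e$, so $\bx\in\mathcal X(k,h)$. If $m<k$, the law of $\bx$ given $(\bH,\Delta,\bH\bx)$ has no point masses. But \eqref{eq:stable} holds for at most one vector with a given image under $\bH$. Hence $m\ge k$.

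Next let $q=\lfloor e^h\rfloor\ge2$, so that $\{1,\dots,q\}^n\subset\mathcal X(k,h)$ and $\log q\ge h/2$. Some realization of $(\bH,\Delta)$ is stable at half or more of these vectors. Their images lie in a ball of radius $q\sqrt n$, which is covered by at most $(81q\kappa)^m$ balls of radius $\sqrt n/(40\kappa)$ with rational centers. By \eqref{eq:stable} with $\xi=1/40$, two of these vectors whose images lie in the same small ball are within $\sqrt n/10$ of each other. The number of integer vectors of norm at most $\sqrt n/10$ is at most $e^{n/50}(\sum_{j\in\mathbb Z}e^{-2j^2})^n\le1.3^n$. Therefore
\[
(81q\kappa)^m\ge\tfrac12(q/1.3)^n\ge q^{n/2},
\]
where we used $n\ge32$. Since $81q\le q^8$, we obtain $\log\kappa\ge(\frac n{2m}-8)\log q\ge\frac n{4m}\log q$.
\end{pf}

\section{Tools for Stable Recovery}\label{sec:tools}

The columns of our matrix have very different scales. At any stage of decoding, some coordinates are therefore known much more accurately than others. The decoder uses the former to predict the latter, and corrects the predictions by a convex program. Each round halves the error bound, until the noise level is reached.

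\subsection{The Measurement Matrix}\label{sec:matrix}
Fix $\eps\in(0,1)$, $h\ge0$, and an integer $m$ with
\begin{equation}\label{eq:range}
C_0\,\eps^{-2}\log^2n\le m\le n,\qquad\text{and put}\qquad\ell=\log\frac{en}{\eps m}.
\end{equation}
Changing only absolute constants, we may assume that $1/\eps$ and $h$ are integers and that $h\le\lceil\log n\rceil$.

Let $s$ be the largest perfect square not exceeding $c_0\eps^2m/\ell$. It will bound the number of mistakes in a round. Since $s\log(en/s)\le c_0(3+\log(1/c_0))\eps^2m$, a small absolute constant $c_0$ ensures that
\begin{equation}\label{eq:s}
\sqrt s+3\sqrt{2s\log(n/s)}\le\eps\sqrt m/32,\qquad s\le\eps m/16 .
\end{equation}
We then take $C_0$ large, which makes $s/\log n$ larger than any prescribed constant. Define
\[
B=\Bigl\lceil\frac{20n^2}{s^2}\Bigr\rceil,\qquad J=\Bigl\lceil\frac{48m}{s}\Bigr\rceil,\qquad L_0=J\Bigl\lceil\frac{144n\,(h+\lceil\log_2(6B)\rceil)}{s}\Bigr\rceil .
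\]
Let $\zeta$ and $\mu$ be the largest numbers of the form $2^j$, $j\in\mathbb Z$, such that $3204B\zeta^2\le s$ and $\mu\le\eps\sqrt{m/n}/64$. Put
\[
M=\lceil60n/(\zeta\sqrt s)\rceil\ge60 .
\]
Finally, let $\rho=1-\eps/4$, let $A$ be the least integer with $\rho^{A-1}\le\eps m/(8n)$, and put $L=AL_0$. These choices give
\begin{equation}\label{eq:sizes}
A=O(\ell/\eps),\quad J=O(\ell/\eps^2),\quad L=O\Bigl(\frac{n(h+\ell)\ell^3}{\eps^5m}\Bigr),\quad\log(M/\mu)=O(\ell).
\end{equation}
In particular, $L$, $J$, $M$, and $1/\mu$ are at most $n^{O(1)}$.

Make the following random choices, all independently.
\begin{itemize}
\item Give each index $i$ a {\it class} $\alpha_i\in\{1,\dots,A\}$, with $\mathbb P[\alpha_i\le a]=\rho^{A-a}$ for $1\le a\le A$.
\item Give it an {\it offset} $\beta_i$, uniform on $\{1,\dots,L_0\}$. Its {\it level} is $\lambda_i=(\alpha_i-1)L_0+\beta_i$.
\item Draw an $m\times n$ standard Gaussian matrix, round its entries to multiples of $1/n$, and divide by $\lceil\sqrt n\rceil$. Call the result $\bPhi$. Replace it by zero if its norm exceeds $4$, which has probability at most $e^{-n/2}$.
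\end{itemize}
The measurement matrix is
\begin{equation}\label{eq:H}
\bH=\bPhi\bD^{-1},\qquad\bD=\mathrm{diag}(M^{\lambda_1},\dots,M^{\lambda_n}),
\end{equation}
and $\|\bH\|\le1$. We measure errors in the norm $\|\bv\|_D=\|\bD^{-1}\bv\|_2$, which satisfies $\|\bv\|_2\le M^L\|\bv\|_D$.

For the rest of this section, fix $\bx\in\mathcal X(k,h)$, where $k=\lfloor(1-\eps)m\rfloor$. An index is a {\it leader} if no member of its cluster has a smaller class. Let $E_0$ be the set of leaders. The decoder does not know this set. Each leader will cost one measurement, and the geometric law of the classes keeps their number small.

\medskip
\begin{lemma}\label{lem:leaders}
With probability at least $1-1/(4n)$,
\begin{equation}\label{eq:leaders}
|E_0|\le(1-\eps/4)m .
\end{equation}
\end{lemma}

\begin{pf}
Class 1 has expected size at most $\eps m/8$. Its size exceeds $\eps m/4$ with probability at most $e^{-\eps m/24}$.

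To count the other leaders, realize $\alpha_i$ as the least $a\ge1$ with $u_i\le\rho^{A-a}$, where the $u_i$ are independent and uniform on $(0,1)$. If a cluster has at least $j$ leaders outside class 1, the order statistics of its variables satisfy $u_{(1)}>\rho u_{(j)}$. That event has probability $(1-\rho)^{j-1}$. The number of leaders outside class 1 is thus dominated by a sum of $k+1$ independent geometric variables with success probability $\rho$. By Hoeffding's inequality, this sum exceeds $N=\lfloor(1-\eps/2)m\rfloor$ with probability
$\mathbb P[\mathrm{Bin}(N,\rho)\le k]\le e^{-\eps^2m/32}$,
because $\rho N-k\ge\eps m/4-1$. Now use \eqref{eq:range}.
\end{pf}

\subsection{Prediction from Lower Classes}\label{sec:predict}
Given an estimate $\bz$ and a scale $\delta>0$, write $r_t=\delta M^t$ and
\[
\mathcal U_t(i)=\bigl\{j:\ \alpha_j<\alpha_i,\ \bigl||z_j|-|z_i|\bigr|\le2r_t\bigr\}.
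\]
An index $i$ of level $l$ is {\it accepted} if
\begin{equation}\label{eq:accept}
\mathcal U_l(i)\ne\emptyset\qquad\text{and}\qquad|\mathcal U_{l+J}(i)|\le2\,|\mathcal U_l(i)| .
\end{equation}
Its prediction is then
\[
p_i=\sign(z_i)\cdot\mathrm{median}\{|z_j|:\ j\in\mathcal U_l(i)\},
\]
where the median counts multiplicities. The other indices are {\it erased}, and form a set $E$. The second test in \eqref{eq:accept} makes the rule abstain where the magnitudes are spread out. It is the reason why unrepeated magnitudes need not be counted in $h(\bx)$.

The next lemma, proved in Appendix B, is the central step. It holds for all estimates at once, so $\bz$ may depend on the matrix and on the noise.

\medskip
\begin{lemma}\label{lem:predict}
Outside an event of probability at most $1/(2n)$, inequality \eqref{eq:leaders} implies the following. For every $\delta>0$ and every $\bz$ with $\|\bz-\bx\|_D\le\zeta\delta$, there is a set $S$ with $|S|\le s$ such that
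\[
E\subset E_0\cup S,\qquad\text{and}\qquad M^{-\lambda_i}|p_i-x_i|\le7\delta/M\quad\text{for all }i\notin E\cup S .
\]
\end{lemma}

\subsection{Correction by a Convex Program}

\begin{lemma}\label{lem:gordon}
Outside an event of probability at most $1/(4n)$, inequality \eqref{eq:leaders} implies
\begin{equation}\label{eq:nsp}
3\sqrt s\,\|\bv\|_2\le\|\bv_{E_0^c}\|_1+\frac{3\sqrt s}{\mu}\,\|\bPhi\bv\|_2\qquad\text{for all }\bv\in\R^n .
\end{equation}
\end{lemma}

\begin{pf}
Condition on the classes. It suffices to prove $\|\bPhi\bv\|_2\ge\mu$ on the set $T$ of unit vectors with $\|\bv_{E_0^c}\|_1\le3\sqrt s$. Gordon's theorem \cite{gordon} (see also \cite{chandra}) states that a standard Gaussian $m\times n$ matrix ${\bf G}$ satisfies
\[
\min_{\bv\in T}\|{\bf G}\bv\|_2\ge\sqrt{m-1}-\mathbb E\max_{\bv\in T}{\bf g}^T\bv-t
\]
with probability at least $1-e^{-t^2/2}$, where ${\bf g}$ is a standard Gaussian vector. For $a\ge0$ and $\bv\in T$,
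\[
{\bf g}^T\bv\le\Bigl(\|{\bf g}_{E_0}\|_2^2+\sum_{i\notin E_0}(|g_i|-a)_+^2\Bigr)^{1/2}+3a\sqrt s .
\]
Take $a=\sqrt{2\log(n/s)}$ and use $\mathbb E(|g_i|-a)_+^2\le e^{-a^2/2}$. By \eqref{eq:s} and \eqref{eq:leaders}, the expected maximum is at most $(1-\eps/8+\eps/32)\sqrt m$. Rounding changes ${\bf G}$ by at most $1$ in norm. With $t=\eps\sqrt m/32$, the minimum for the rounded matrix is at least $\eps\sqrt m/16-2\ge\eps\sqrt m/32$. Dividing by $\lceil\sqrt n\rceil\le2\sqrt n$ gives the claim. The failure probability $e^{-t^2/2}+e^{-n/2}$ is at most $1/(4n)$ by \eqref{eq:range}.
\end{pf}

Given $\by$, $\bz$, and $\delta$, compute $E$ and the predictions, and define
\begin{equation}\label{eq:F}
F(\bu)=\sum_{i\notin E}M^{-\lambda_i}|u_i-p_i|+\frac{3\sqrt s}{\mu}\,\|\bH\bu-\by\|_2 .
\end{equation}
A {\it correction} of $\bz$ is any point of the ellipsoid $\{\bu:\|\bu-\bz\|_D\le\zeta\delta\}$ that minimizes $F$ over that ellipsoid up to an additive error $\delta n/M$.

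\medskip
\begin{lemma}\label{lem:step}
Assume the conclusions of Lemmas~\ref{lem:predict} and \ref{lem:gordon}. If $\|\bz-\bx\|_D\le\zeta\delta$, then every correction $\bz'$ of $\bz$ satisfies
\[
\|\bz'-\bx\|_D\le\frac{\zeta\delta}{4}+\frac6\mu\,\|\by-\bH\bx\|_2 .
\]
\end{lemma}

\begin{pf}
Let $\eta=\|\by-\bH\bx\|_2$, $\bv=\bD^{-1}(\bz'-\bx)$, and $R=(E\cup S)^c$. Since $\bx$ lies in the ellipsoid, $F(\bz')\le F(\bx)+\delta n/M$. The terms of $F(\bx)$ indexed by $R$ sum to at most $7\delta n/M$. Applying the triangle inequality to each term of $F(\bz')$ gives
\[
\|\bv_R\|_1+\frac{3\sqrt s}{\mu}\|\bPhi\bv\|_2\le\|\bv_S\|_1+\frac{15\delta n}{M}+\frac{6\sqrt s\,\eta}{\mu}.
\]
We have $E_0^c\subset R\cup S$ and $\|\bv_S\|_1\le\sqrt s\|\bv\|_2$. Hence \eqref{eq:nsp} yields
$3\sqrt s\|\bv\|_2\le2\sqrt s\|\bv\|_2+15\delta n/M+6\sqrt s\,\eta/\mu$.
The choice of $M$ completes the proof.
\end{pf}

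\section{Recovering Clustered Vectors}\label{sec:recovery}

\subsection{Nearly One Measurement per Atom}
The decoder is shown in Fig.~\ref{fig:alg}. Its guarantee is the following theorem, proved in Appendix C.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.8\columnwidth}{
{\bf Algorithm} {\it Predict and Correct}\\
Input: $\by$, $\xi$, and the matrix \eqref{eq:H} with its classes and levels.
\begin{enumerate}
\item Set $\bz={\bf0}$. If $\by={\bf0}$, return $\bz$.
\item Choose a power of two $\delta$ with $16\|\by\|_2\le\mu\zeta\delta\le64\|\by\|_2$.
\item While $\zeta\delta M^L>\xi$:
\begin{enumerate}
\item compute $E$ and the predictions, as in Section~\ref{sec:predict};
\item replace $\bz$ by a correction of $\bz$, using \eqref{eq:F};
\item replace $\delta$ by $\delta/2$.
\end{enumerate}
\item Return $\bz$.
\end{enumerate}}}
\caption{The decoder $\Delta(\by,\xi)$.}\label{fig:alg}
\end{figure}

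\begin{theorem}\label{th:main}
There are absolute constants $C_0,C$ with the following property. Let $\eps\in(0,1)$, $h\ge0$, and $C_0\eps^{-2}\log^2n\le m\le n$, and put $\ell=\log(en/(\eps m))$. Let $\bH$ be the random matrix \eqref{eq:H}, whose law depends only on $(n,m,\eps,h)$. For each fixed $\bx\in\R^n$ with $k(\bx)\le(1-\eps)m$ and $h(\bx)\le h$, with probability at least $1-1/n$,
\[
\|\Delta(\by,\xi)-\bx\|_2\le\kappa\,\|\by-\bH\bx\|_2+\xi\qquad\text{for all rational }\by\text{ and }\xi>0,
\]
where
\begin{equation}\label{eq:kappa}
\log\kappa=\frac{C\,n\,(h+\ell)\,\ell^4}{\eps^5\,m}.
\end{equation}
The decoder is deterministic. Its running time is bounded by a fixed polynomial in $n$ and the bit length of $(\by,\xi)$.
\end{theorem}
\medskip

For fixed $\eps$, \eqref{eq:kappa} matches Lemma~\ref{lem:lower}, in the range of that lemma, up to a factor $O(\log^5(en/m))$. Two examples illustrate the theorem.
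\begin{itemize}
\item If $k$ is fixed, then for any fixed $\gamma>0$ and large $n$, $\gamma n$ measurements suffice, with $\kappa$ independent of $n$ and of the magnitudes. By Theorem~\ref{th:convex}, OWL minimization needs about $2n/3$ measurements even to recover most of its own atoms.
\item If the entries are equal in $n/2$ unknown pairs, then $(1/2+\gamma)n$ measurements suffice, with $\kappa$ polynomial in $n$ for fixed $\gamma$.
\end{itemize}

Exact clustering is not required. Let $\bx$ be arbitrary, and apply the theorem to any fixed $\bx'$ that satisfies its hypotheses. Since $\|\bH\|\le1$, with probability at least $1-1/n$,
\[
\|\Delta(\by,\xi)-\bx\|_2\le\kappa\|\by-\bH\bx\|_2+(\kappa+1)\|\bx-\bx'\|_2+\xi .
\]

\subsection{Sources with an Unknown Law}

\begin{corollary}\label{cor:iid}
Fix $d\ge0$ and $\gamma>0$ with $d+\gamma\le1$, and fix $0\le h_0<\infty$. Take $m=\lceil(d+\gamma)n\rceil$, $\eps=\gamma/2$, and $h=h_0+2$. Let $\bx$ be independent of $\bH$, with i.i.d.\ entries from any fixed law whose point masses $\pi_a$ satisfy
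\[
\sum_a\pi_a\ge1-d,\qquad\sum_a\pi_a\log(1/\pi_a)\le h_0 .
\]
Then $(\bH,\Delta)$ is $\kappa$-stable at $\bx$ with probability tending to one as $n\to\infty$, where $\kappa$ depends only on $\gamma$ and $h_0$.
\end{corollary}
\medskip

\begin{pf}
The law of $|x_i|$ satisfies the same two hypotheses, so let $\pi_a$ denote its point masses, and let $f_a$ be their empirical frequencies. Finitely many point masses carry all but $d+\gamma/4$ of the probability. By the law of large numbers, $k(\bx)\le(d+\gamma/2)n\le(1-\eps)m$ with probability tending to one. Almost surely, only point masses are repeated. Using $\log t\le t$,
\[
h(\bx)\le\sum_af_a\log(1/f_a)\le1+\sum_af_a\log(1/\pi_a).
\]
The right side converges almost surely to a limit of at most $1+h_0$. Apply Theorem~\ref{th:main}, noting that $n/m\le1/\gamma$.
\end{pf}

Suppose that the law has no singular continuous part and that the integer part of an entry has finite entropy. Its information dimension is then $1-\sum_a\pi_a$, and no smaller rate is possible even for a decoder that knows the law \cite{wu}. For these sources, Corollary~\ref{cor:iid} attains the rate of \cite{djm} using only the upper bounds $d$ and $h_0$. It does not attain the information dimension of singular continuous laws, which \cite{djm} covers when the law is known.

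\subsection{Gaussian Designs}
In regression, the matrix is usually given. Gaussian designs, with or without correlated columns, are the synthetic examples of \cite{zeng}. For them, the barrier of Theorem~\ref{th:convex} can still be overcome when $k$ is fixed and the data are precise enough. The proof is in Appendix D.

\medskip
\begin{theorem}\label{th:gauss}
Let $1\le k<n$. Let $\bH$ have $k+1$ independent $\mathcal N({\bf0},\boldsymbol\Sigma)$ rows, where $n^{-1}{\bf I}\preceq\boldsymbol\Sigma\preceq n{\bf I}$. There is a deterministic algorithm such that, for each fixed real linear combination $\bx$ of $k$ vectors in $\{0,\pm1\}^n$, the following holds with probability at least $1-1/n$. Given access to the digits of $\bH$, and any rational $\by$ and $\eta>0$ with $\|\by-\bH\bx\|_2\le\eta$, the algorithm returns $\hat\bx$ with
\[
\|\hat\bx-\bx\|_2\le2^{n^{O(k)}}\eta ,
\]
in time polynomial in $n^k$ and the bit length of $(\by,\eta)$.
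\end{theorem}
\medskip

Lattice reduction was applied to regression in \cite{gamarnik}, for coefficients that are rational or come from a known finite set. Here the real coefficients are unknown. We eliminate them by passing to maximal minors, a device used in rank-metric cryptanalysis \cite{bardet}. The counting argument of Lemma~\ref{lem:lower} uses a single noise level, so it also shows that amplification exponential in $n$ is unavoidable here, for fixed $k\ge2$.

\section{Conclusions}\label{sec:conclusions}
We have studied the number of measurements needed to recover a vector with few OWL atoms.
\begin{itemize}
\item With a designed random matrix having at least $C_0\eps^{-2}\log^2n$ rows, $1/(1-\eps)$ measurements per atom suffice for stable polynomial-time recovery of each fixed vector.
\item This attains the information dimension of discrete--continuous mixtures with bounded discrete entropy, without knowledge of their law.
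\item No matrix allows a permutation-invariant convex regularizer to do the same.
\item For fixed $k$, $k+1$ Gaussian measurements suffice in polynomial time, at exponentially small noise levels.
\end{itemize}
The recovery guarantees hold for each fixed signal with high probability, not for all signals simultaneously. The constants in \eqref{eq:kappa} are far too large for practical use, and we do not claim that the dependence on $\eps$ is optimal.

\section*{Appendix A: Proof of Theorem \ref{th:convex}}
Let $\bx\in\{-k,\dots,k\}^n$ be recovered by $\Omega$, and let ${\bf e}_i$ be the standard basis vectors. If $x_i>x_j$, then $\bx+{\bf e}_j-{\bf e}_i$ lies on the segment from $\bx$ to the vector with these two entries exchanged. Hence $\Omega(\bx+\bv)\le\Omega(\bx)$ for every convex combination $\bv$ of such directions ${\bf e}_j-{\bf e}_i$. Since $\bx^T\bv<0$, we have $\bv\ne{\bf0}$, and uniqueness forces $\bH\bv\ne{\bf0}$.

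By strict separation, there is ${\bf a}\in\R^m$ such that ${\bf g}=\bH^T{\bf a}$ satisfies $g_i>g_j$ whenever $x_i>x_j$. (For constant $\bx$, any ${\bf a}$ will do.) We can therefore choose thresholds $t_l$, $-k\le l<k$, with $g_i>t_l$ if $x_i>l$, and $g_i<t_l$ otherwise. Thus $\bx$ is determined by the cell containing $({\bf a},{\bf t})$ in the arrangement of the $n(q-1)$ hyperplanes
\[
(\bH^T{\bf a})_i=t_l\qquad\text{in }\R^{m+q-1}.
\]

The number of cells of a central arrangement is at most the number of linearly independent subsets of its normals, including the empty set. This follows by induction from the deletion--restriction recurrence \cite{zaslavsky}. Regard the hyperplane $(i,l)$ as an edge of the complete bipartite graph $K_{n,q-1}$. The alternating sum of the normals along a cycle vanishes. An independent subset is therefore a forest with at most $m+q-1$ edges.

A forest touching $j$ of the $n$ left vertices has at most $j+q-2$ edges. It is specified by those vertices, one edge at each of them, and at most $q-2$ further edges. The number of cells is thus at most
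\[
(nq)^{q-2}\sum_{j\le m+q-1}\binom nj(q-1)^j .
\]
Dividing by $q^n$ gives the bound. The last assertion follows from Hoeffding's inequality. \hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:predict}}
For a closed bounded interval $I\subset\R$, let $N(I)$ be the number of indices $j$ with $|x_j|\in I$. Let $N_1(I)$ be the number of those in class 1.

We use the one-dimensional maximal inequality in the following form. For a finite multiset $P\subset\R$ and $\gamma>0$,
\begin{equation}\label{eq:maximal}
\#\bigl\{i:\ |P\cap I|>\gamma N(I)\text{ for some }I\ni|x_i|\bigr\}\le2|P|/\gamma .
\end{equation}
To see this, choose one such interval for each counted index, and pass to a minimal subfamily with the same union. No point lies in three of the remaining intervals. The count is therefore at most $\sum_IN(I)\le\sum_I|P\cap I|/\gamma\le2|P|/\gamma$.

\medskip
{\it Step 1: Class 1 is well spread around most indices.}
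Sort the indices by $|x_j|$, breaking ties in a fixed way. Cut the list into consecutive blocks of length $B$, followed by a possibly shorter remainder. Call a full block {\it empty} if it has no member of class 1, and let $Z$ be the number of indices in empty blocks.

We have $\mathbb P[\alpha_j=1]\ge\eps m/(16n)\ge s/n$. Full blocks are thus empty independently, each with probability at most $\pi=e^{-20n/s}$. Hence $\mathbb EZ\le n\pi\le s/32$ and $\mathrm{Var}\,Z\le nB\pi$. Chebyshev's inequality gives
\[
\mathbb P[Z>s/16]\le\frac{1024\,nB\pi}{s^2}\le\frac{1024\cdot21}{n}\Bigl(\frac ns\Bigr)^4e^{-20n/s}\le\frac1{4n}.
\]
From now on, condition on classes for which $Z\le s/16$ and \eqref{eq:leaders} holds.

Call $i$ {\it regular} if, for every $I\ni|x_i|$, at most half of the indices counted by $N(I)$ lie in empty blocks. By \eqref{eq:maximal}, at most $4Z\le s/4$ indices are irregular. The indices counted by $N(I)$ are consecutive in the sorted list. They consist of full blocks and at most two shorter pieces, and at most $N_1(I)$ of those full blocks are nonempty. Consequently,
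\begin{equation}\label{eq:regular}
N(I)\le2B\,(N_1(I)+2)\qquad\text{if }i\text{ is regular and }|x_i|\in I .
\end{equation}

\medskip
{\it Step 2: Few indices have an unfavorable level.}
For a given $\delta$, define
\[
V_t(i)=\#\bigl\{j:\ \alpha_j<\alpha_i,\ \bigl||x_j|-|x_i|\bigr|\le4r_t\bigr\}.
\]
These counts are nondecreasing in $t$ and do not depend on the offsets. We omit the argument $i$. Call a regular index $i$ {\it unlucky} if its level $l=\lambda_i$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $r_{l-1}<|x_i|\le r_l$;
\item[(b)] $i\notin E_0$ and $V_{l+J}>1.5\,V_{l-1}$;
\item[(c)] $i\in E_0$, $V_l>1.5\,V_{l-1}$, and $V_{l+J-1}\le2.1\,V_l$.
\end{itemize}
We count the values of $l$ at which each condition can hold. For (a), there is at most one.

For (b), let $v\ge1$ be the number of members of the cluster of $i$ that have a smaller class. Applying \eqref{eq:regular} to $I=\{|x_i|\}$ gives $n_i\le2B(v+2)\le6Bv$. Since $v\le V_t\le n$ for all $t$, telescoping gives
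\[
\sum_l\log\frac{V_{l+J}}{V_{l-1}}\le(J+1)\log\frac{6Bn}{n_i}.
\]
So (b) holds for at most $5J\log(6Bn/n_i)$ values of $l$. Note also that $i\notin E_0$ implies $n_i\ge2$.

Condition (c) holds for at most two of any $J$ consecutive values of $l$. Indeed, three such values $l_1<l_2<l_3\le l_1+J-1$ would give $2.25\,V_{l_1}<V_{l_3}\le2.1\,V_{l_1}$, which is impossible.

The level of $i$ is uniform on $L_0$ consecutive integers, and $J$ divides $L_0$. For fixed $\delta$, the number of unlucky indices is therefore a sum of independent indicators, with mean at most
\[
\frac n{L_0}+\frac{5Jn\,(h+\log(6B))}{L_0}+\frac{2m}{J}\le\frac s{12}.
\]
By the Chernoff bound, this number exceeds $s/2$ with probability at most $2^{-s/2}$.

Conditions (a)--(c) depend on $\delta$ only through comparisons of $|x_i|$ with $\delta M^t$, and of $\bigl||x_i|-|x_j|\bigr|$ with $4\delta M^t$, for $0\le t\le L+J$. As $\delta$ ranges over $(0,\infty)$, these comparisons have only $O(n^2(L+J))=n^{O(1)}$ joint outcomes, which are determined by $\bx$. For large $C_0$, a union bound shows that, except with probability $1/(4n)$, at most $s/2$ indices are unlucky at every $\delta$. The rest of the proof is deterministic.

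\medskip
{\it Step 3: Inaccurate coordinates affect few indices.}
Let $\|\bz-\bx\|_D\le\zeta\delta$. Call $j$ {\it faulty} if $|z_j-x_j|>r_{\lambda_j}$. At most $\zeta^2$ indices are faulty. Let $P$ be the multiset containing both $|x_j|$ and $|z_j|$ for each faulty $j$. Call $i$ {\it exposed} if $|P\cap I|>N(I)/(200B)$ for some $I\ni|x_i|$. By \eqref{eq:maximal}, at most $800B\zeta^2$ indices are exposed.

Let $S$ consist of the irregular, unlucky, faulty, and exposed indices. Then
\[
|S|\le s/4+s/2+801B\zeta^2\le s .
\]
For $i\notin S$ and $I\ni|x_i|$, \eqref{eq:regular} gives $|P\cap I|\le(N_1(I)+2)/100$. The left side is an integer, so it vanishes when $N_1(I)<2$. In all cases,
\begin{equation}\label{eq:marks}
|P\cap I|\le N_1(I)/50 .
\end{equation}

\medskip
{\it Step 4: The rule is correct outside $S$.}
Indices of class 1 are erased and are leaders, so they satisfy the lemma. Fix $i\notin S$ with $\alpha_i\ge2$. Let $l=\lambda_i$ and $U_t=|\mathcal U_t(i)|$. By \eqref{eq:marks}, the interval of radius $4r_t$ around $|x_i|$ contains at most $V_t/50$ points of $P$.

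We have $|z_i-x_i|\le r_l$, and $|z_j-x_j|\le r_{l-1}$ for each non-faulty $j$ of smaller class. Let $t\ge l$. A non-faulty index counted by $V_{t-1}$ belongs to $\mathcal U_t(i)$, because $4r_{t-1}+r_{l-1}+r_l\le2r_t$. Conversely, if $j\in\mathcal U_t(i)$, then $|z_j|$ is within $3r_t$ of $|x_i|$. Such an index is either counted by $V_t$, or is faulty and contributes a point of $P$ to the interval above. Thus
\begin{equation}\label{eq:counts}
0.98\,V_{t-1}\le U_t\le1.02\,V_t\qquad(t\ge l).
\end{equation}

If $i\notin E_0$, then $V_{l-1}\ge1$, and $V_{l+J}\le1.5\,V_{l-1}$ because (b) fails. By \eqref{eq:counts}, $U_l>0$ and $U_{l+J}\le1.53\,V_{l-1}\le2U_l$. So $i$ is accepted. This proves $E\subset E_0\cup S$.

If $i\in E_0$ is accepted, then \eqref{eq:accept} and \eqref{eq:counts} give $V_l\ge1$ and $V_{l+J-1}\le(2.04/0.98)V_l\le2.1\,V_l$. Since (c) fails, $V_l\le1.5\,V_{l-1}$.

In both cases, an accepted $i$ satisfies $1\le V_l\le1.5\,V_{l-1}$, and hence $U_l\le1.53\,V_{l-1}$. At least $0.98\,V_{l-1}$ members $j$ of $\mathcal U_l(i)$ have $|z_j|$ within $5r_{l-1}$ of $|x_i|$. They form a strict majority, so the median is also within $5r_{l-1}$ of $|x_i|$.

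Finally, (a) fails. If $|x_i|>r_l$, then $z_i$ has the sign of $x_i$, and $|p_i-x_i|\le5r_{l-1}$. Otherwise $|x_i|\le r_{l-1}$, and $|p_i-x_i|\le7r_{l-1}$. Since $M^{-l}r_{l-1}=\delta/M$, the lemma follows. \hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{th:main}}
With probability at least $1-1/n$, the conclusions of Lemmas~\ref{lem:leaders}--\ref{lem:gordon} all hold. Lemma~\ref{lem:step} then applies to every $\by$, $\delta$, and admissible $\bz$.

We first show that
\begin{equation}\label{eq:start}
\|\bx\|_D\le8\|\bH\bx\|_2/\mu .
\end{equation}
For $\bx\ne{\bf0}$, take $\by={\bf0}$, $\bz={\bf0}$, and $\delta=\|\bx\|_D/\zeta$. All predictions vanish, so $F({\bf0})=0$ and ${\bf0}$ is a correction. Lemma~\ref{lem:step} gives $\|\bx\|_D\le\|\bx\|_D/4+6\|\bH\bx\|_2/\mu$, which is \eqref{eq:start}.

Now let $\by$ be arbitrary, let $\eta=\|\by-\bH\bx\|_2$, and let $\hat\bx$ be the output. A round at scale $\delta$ moves $\bz$ by at most $\zeta\delta$ in $\|\cdot\|_D$. That round and all later ones together move it by at most $2\zeta\delta$.

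Suppose that $\eta\le\|\by\|_2$. Then $\|\bH\bx\|_2\le2\|\by\|_2$, so \eqref{eq:start} shows that $\|\bz-\bx\|_D\le\zeta\delta$ initially. By Lemma~\ref{lem:step}, this inequality passes from $\delta$ to $\delta/2$ whenever $\zeta\delta\ge24\eta/\mu$. If all executed rounds meet that condition, the stopping rule gives $\|\hat\bx-\bx\|_2\le\xi$. Otherwise, the inequality still holds at the start of the first round with $\zeta\delta<24\eta/\mu$. Hence $\|\hat\bx-\bx\|_D\le3\zeta\delta\le72\eta/\mu$.

Suppose instead that $\eta>\|\by\|_2$. Then \eqref{eq:start} gives $\|\bx\|_D\le16\eta/\mu$, and the bound on the total movement gives $\|\hat\bx\|_D\le128\eta/\mu$.

In all cases, $\|\hat\bx-\bx\|_2\le(144M^L/\mu)\,\eta+\xi$. Together with \eqref{eq:sizes}, this proves \eqref{eq:kappa}.

It remains to bound the running time. The entries of $\bH$ have $n^{O(1)}$ bits. The number of rounds is $O(L\log M+\log(1/\mu)+\log(2+\|\by\|_2/\xi))$. In the variable $\bD^{-1}(\bu-\bz)/(\zeta\delta)$, a correction minimizes the convex function $F/\delta$ over the unit ball. This function has Lipschitz constant $n^{O(1)}$, and the required accuracy is $n/M\ge n^{-O(1)}$. The ellipsoid method \cite{gls} solves this problem in polynomial time. Solving to half the allowed error and rounding toward zero gives a feasible solution with dyadic coordinates of $O(\log n)$ bits. The bit length of $\bz$ therefore stays polynomial throughout. \hfill$\blacksquare$

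\section*{Appendix D: Proof of Theorem \ref{th:gauss}}
Throughout, $Q$ denotes a quantity bounded by $2^{n^{O(k)}}$, which may change from line to line. Let $N=\binom nk$, and identify $\mathbb Z^N$ with the exterior power $\bigwedge^k\mathbb Z^n$. For nonzero $\bom\in\mathbb Z^N$, define
\[
f_{\bom}(\by)=\sum_{|I|=k}\omega_I\det[\by,\bH_I],\qquad\mathcal W_{\bom}=\{\bu\in\R^n:\ \bu\wedge\bom=0\},
\]
where $\bH_I$ consists of the columns indexed by $I$. Expanding the determinants gives
\begin{equation}\label{eq:wedge}
f_{\bom}(\bH\bx)=\sum_{|I|=k+1}(\bx\wedge\bom)_I\det\bH_I .
\end{equation}
Also $\dim\mathcal W_{\bom}\le k$. Indeed, in a basis of $\R^n$ that extends a basis of $\mathcal W_{\bom}$, every nonzero term of $\bom$ contains all the basis vectors of $\mathcal W_{\bom}$.

\medskip
{\it Step 1: A small-ball estimate.}
For $d\le k+1$, let $g=\sum_{|I|=d}c_I\det\bH_{[d],I}$, where only the first $d$ rows are used. We claim that, for $\gamma>0$,
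\begin{equation}\label{eq:small}
\mathbb P\bigl[\,|g|<\gamma^d\|{\bf c}\|_\infty\bigr]\le d\sqrt n\,\gamma .
\end{equation}
Choose $I=\{i_1,\dots,i_d\}$ with $|c_I|$ maximal. Put $g_0=g$ and $g_j=\partial g_{j-1}/\partial H_{j,i_j}$, so that $g_d=\pm c_I$. The polynomial $g_{j-1}$ is affine in $H_{j,i_j}$, with slope $g_j$. Given all other entries, $H_{j,i_j}$ is Gaussian with variance at least $1/n$. Therefore $\mathbb P[|g_{j-1}|<\gamma|g_j|]\le\sqrt n\,\gamma$, and summing over $j$ proves \eqref{eq:small}.

Let $T=3Nk!\,2^N$ and $\gamma=(4n^3(2T+1)^N)^{-1}$. For each nonzero integer $\bom$ with $\|\bom\|_2\le T$, Cramer's rule gives an integer basis matrix ${\bf Y}_{\bom}$ of $\mathcal W_{\bom}$, with $d\le k$ columns and entries at most $Q$ in magnitude. Apply \eqref{eq:small} to \eqref{eq:wedge}. Apply it also to the determinant of the first $d$ rows of $\bH{\bf Y}_{\bom}$, whose Cauchy--Binet expansion has integer coefficients, not all zero. By a union bound, except with probability $1/(2n)$, all these $\bom$ satisfy
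\begin{equation}\label{eq:generic}
|f_{\bom}(\bH\bx)|\ge\gamma^{k+1}\|\bx\wedge\bom\|_\infty,\qquad|\det(\bH{\bf Y}_{\bom})_{[d]}|\ge\gamma^d .
\end{equation}
By Markov's inequality, the Frobenius norm of $\bH$ is at most $2n^2$, except with probability $1/(4n)$. Assume both events. The determinant bound, together with the bounds on the entries, gives
\begin{equation}\label{eq:cond}
\|\bH\bu\|_2\ge\|\bu\|_2/Q\qquad\text{for all }\bu\in\mathcal W_{\bom}.
\end{equation}

\medskip
{\it Step 2: Finding a relation.}
Put $W=(2n^2)^k$. Hadamard's inequality gives $|f_{\bom}(\by)-f_{\bom}(\bH\bx)|\le W\eta\|\bom\|_1$. Compute integers $a_I$ within $1$ of $\det[\by,\bH_I]/(W\eta)$, and form the lattice
\[
\Bigl\{\bigl(\bom,\ \textstyle\sum_Ia_I\omega_I\bigr):\ \bom\in\mathbb Z^N\Bigr\}.
\]
The vector $\bx$ lies in the span of $k$ linearly independent vectors from $\{0,\pm1\}^n$, where standard basis vectors are added if necessary. Their exterior product $\bom_0$ satisfies $\bx\wedge\bom_0=0$ and $\|\bom_0\|_1\le Nk!$. It thus gives a nonzero lattice vector of norm at most $3Nk!$.

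The LLL algorithm \cite{lll} finds, in polynomial time, a nonzero lattice vector at most $2^{(N-1)/2}$ times as long as the shortest one. Its first component $\bom$ is nonzero and satisfies $\|\bom\|_2\le T$ and $|f_{\bom}(\bH\bx)|\le3NTW\eta$. By \eqref{eq:generic}, $\|\bx\wedge\bom\|_2\le Q\eta$.

\medskip
{\it Step 3: Recovering the vector.}
Let ${\bf K}$ be the integer matrix of the map $\bu\mapsto\bu\wedge\bom$. The nonzero eigenvalues of ${\bf K}^T{\bf K}$ are at most $nT^2$, and their product is a positive integer. Each is therefore at least $(nT^2)^{-n}$. It follows that $\bx$ is within $Q\eta$ of $\ker{\bf K}=\mathcal W_{\bom}$.

By \eqref{eq:cond}, the minimizer of $\|\bH\bu-\by\|_2$ over $\mathcal W_{\bom}$ is within $Q\eta$ of $\bx$. The algorithm returns this minimizer to accuracy $\eta$. In the basis ${\bf Y}_{\bom}$, the least squares problem has singular values between $1/Q$ and $Q$, so polynomially many digits of $\bH$ suffice. \hfill$\blacksquare$

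\end{document}
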